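\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Coupling Proof of the Separation Lower Bound for DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially Private Stochastic Gradient Descent (DP-SGD) cannot hide a record
from a worst-case adversary when its noise is too small. Ertan and van Dijk
quantify this for one shuffled epoch of $M\ge2$ rounds. Their theorem states that
the noise multiplier $\sigma$ and the separation $\kappa$ of the trade-off curve
from random guessing obey
\[
\textstyle
\sigma\ge\frac1{\sqrt{2\ln M}}
\quad\text{or}\quad
\kappa\ge\frac1{\sqrt8}\Bigl(1-\frac1{\sqrt{4\pi\ln M}}\Bigr).
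\]
We give a short proof. Using the same noise under both hypotheses bounds $\kappa$
by the probability of a single box, which we estimate with one Gaussian integral.
We obtain the stated constant for every $M\ge2$, whereas the original proof loses
a factor $1-O(1/M)$. The argument uses nothing about the sampler except the
probability that the record is sampled, so it also proves their theorem for
Poisson subsampling.
\end{abstract}

\section{Introduction}

DP-SGD~\cite{abadi} protects training records by clipping their gradients and
adding Gaussian noise to each update. Noise costs accuracy, so one would like to
know how little of it is enough. Ertan and van Dijk~\cite{EvD} give a necessary
condition in the $f$-DP framework~\cite{DRS}. They measure leakage by the
\emph{separation} $\kappa$, the largest distance from the adversary's trade-off
curve to the random-guessing line. Their main theorem says that over a shuffled
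epoch of $M$ rounds, a noise multiplier below $1/\sqrt{2\ln M}$ forces $\kappa$
to be at least
\[
\kappa_M:=\frac1{\sqrt8}\left(1-\frac1{\sqrt{4\pi\ln M}}\right).
\]

Their proof considers the test that thresholds the largest of the adversary's $M$
observations. It computes the whole error curve of this test by inverting its
false positive rate, selects a point of that curve depending on $\sigma$, bounds
the location of the point, and estimates its distance to the random-guessing
line. It arrives at
\begin{equation}\label{eq:old}
\kappa\ge(1-\varepsilon_M)\,\kappa_M,
\qquad \varepsilon_M=\frac{2}{M\sqrt{4\pi\ln M}},
\end{equation}
and the authors note that they leave the factor $1-\varepsilon_M$ out of the
statement. Poisson subsampling then needs a separate six-step reduction to
shuffling~\cite[Lemma~6.5 and Appendix~D]{EvD}.

We keep their statistic but compute neither of its error rates. We fix the
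threshold at $\sqrt{2\ln M}$, fix the noise, and ask whether inserting the record
changes the test's answer. It can only change the answer from ``absent'' to
``present''. It does so whenever all the noise is below the threshold and the
noise in the record's own round is positive. The probability of this event is a
product, and that product gives the bound. Our contributions are the following.

\begin{itemize}
\item We replace the analysis of the error curve by a one-paragraph coupling.
With the textbook Gaussian tail bound, this paragraph already
proves~\eqref{eq:old}.
\item We remove the factor $1-\varepsilon_M$, and so prove
\cite[Theorem~6.1]{EvD} exactly as stated. This takes one integral and, for
$M=2,3,4$, one line of arithmetic each.
\item We obtain the Poisson bound \cite[Theorem~6.4]{EvD} from the same
paragraph, with no reduction between samplers.
\end{itemize}

\paragraph{Organization.}
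Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim}
and~\ref{sec:model} recall the setting of~\cite{EvD}. Section~\ref{sec:main}
states and proves the bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The closest work is~\cite{EvD}, to which the model, the statements and the choice
of the maximum as the test statistic belong. Chua et al.~\cite{chua} had earlier
thresholded the maximum to obtain numerical lower bounds on the privacy loss of
shuffled DP-SGD. The maximum test and the scale $\sqrt{2\ln M}$ are classical in
sparse signal detection; see Donoho and Jin~\cite{DJ}.

The same pair of hypotheses governs Balls-and-Bins sampling, also called random
allocation~\cite{bins}. For that sampler, van Dijk and Ertan~\cite{vDE} and Ertan
and van Dijk~\cite{EvD2} bound the leakage from above. The second paper also
gives an exact integral formula for the total variation distance, which equals
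$\sqrt2\,\kappa$, and it quotes the lower bound of~\cite{EvD} with the factor
$1-O(1/M)$ still in place. We know of no earlier proof without that factor.

Our two tools are standard. The first is monotone coupling~\cite{lindvall}. The
second is to bound a Gaussian tail through moments of the truncated normal
distribution, an idea that goes back to Birnbaum~\cite{birnbaum}. The tail
bound~\eqref{eq:integral} is a weaker, rational form of Sampford's
inequality~\cite{sampford}, and we prove it directly.

\section{Preliminaries}\label{sec:prelim}

One epoch of DP-SGD on records $\xi_1,\dots,\xi_N$ starts by drawing batches
$S_1,\dots,S_M\subseteq[N]$, independently of the data and the noise. In round
$j$, the model $w_j$ is updated using the noisy sum
\[
\sum_{i\in S_j}[g(w_j;\xi_i)]_C+C\sigma\,\mathbf z_j ,
\]
where $[g]_C$ is the gradient clipped to norm at most $C$, $\sigma>0$ is the noise
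multiplier, and the $\mathbf z_j$ are independent standard Gaussian vectors.

\emph{Random shuffling} cuts a uniformly random permutation of $[N]$ into $M$
equal batches. As in~\cite{EvD} we assume that $M$ divides $N$, so every record
is used exactly once. \emph{Poisson subsampling} at rate $q$ puts each record in
each batch independently with probability $q$.

\section{Adversarial Model and Hypothesis Testing}\label{sec:model}

We use the worst-case adversary of~\cite[Sections~4 and~5]{EvD}. The two datasets
differ only in position $N$. Under $H_0$ this position holds a ghost record with
zero gradient. Under $H_1$ it holds a record $\xi_N$ that \emph{attains the
sensitivity}, meaning that $v_j=[g(w_j;\xi_N)]_C$ has norm $C$ in every round.
The adversary knows the models, the noisy sums, and the contribution of the other
records to each sum. Subtracting that contribution and taking the inner product
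with $v_j/(C^2\sigma)$ gives one number $x_j$ per round, where
\begin{equation}\label{eq:model}
H_0:\ x=Z,
\qquad\qquad
H_1:\ x=Z+u/\sigma .
\end{equation}
Here $u_j=\mathbf 1\{N\in S_j\}$ and $Z_j=\langle\mathbf z_j,v_j\rangle/C$. Given
the batches and all earlier rounds, $Z_j$ is standard normal. Hence, under either
hypothesis, $Z\sim\mathcal N(0,I_M)$ and $Z$ is independent of $u$. For shuffling,
$u$ is a uniformly random standard basis vector, and \eqref{eq:model} is the pair
of~\cite[Section~5.2]{EvD}.

The \emph{trade-off curve} $f(\alpha)$ is the least type~II error among tests
for~\eqref{eq:model} with type~I error at most $\alpha$. Its \emph{separation} is
\[
\kappa=\max_{\alpha\in[0,1]}\frac{1-\alpha-f(\alpha)}{\sqrt2},
\]
written $\kappa_{\mathrm{shuf}}$ or $\kappa_{\mathrm{pois}}$ according to the
sampler. By definition, every rejection region $R\subseteq\mathbb R^M$ gives
\begin{equation}\label{eq:adv}
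\sqrt2\,\kappa\ \ge\ \Pr[Z+u/\sigma\in R]-\Pr[Z\in R].
\end{equation}
Letting the adversary use more than $x$ can only increase $\kappa$, so the bounds
below also hold for its full view.

\section{Limitations of Small Noise Multipliers}\label{sec:main}

\begin{theorem}[Separation under shuffling; {\cite[Theorem~6.1]{EvD}}]
\label{thm:shuf}
Let $M\ge2$ divide $N$, let $\sigma>0$, and suppose that the sensitivity is
attained. Then one epoch of shuffled DP-SGD satisfies
\[
\boxed{\ \kappa_{\mathrm{shuf}}\ \ge\
\frac1{\sqrt8}\left(1-\frac1{\sqrt{4\pi\ln M}}\right)
\quad\textbf{or}\quad
\sigma\ \ge\ \frac1{\sqrt{2\ln M}}\ }
\]
\end{theorem}

\begin{corollary}[Consequence for $(\varepsilon,\delta)$-DP;
{\cite[Corollary~6.2]{EvD}}]\label{cor:dp}
If, in addition, $\sigma<1/\sqrt{2\ln M}$ and the mechanism is
$(\varepsilon,\delta)$-DP against this adversary, then
\[
e^\varepsilon\ \ge\ \frac{1+\sqrt2\,\kappa_M-2\delta}{1-\sqrt2\,\kappa_M}.
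\]
\end{corollary}

Both are proved in Section~\ref{sec:coupling}. Let $\varphi$ be the standard
normal density, and put
\[
t=\sqrt{2\ln M},\qquad
p=\int_t^\infty\varphi(z)\,dz,\qquad
a=\frac1{\sqrt{4\pi\ln M}}=\frac{M\varphi(t)}{t}.
\]

\subsection{A Gaussian Tail Estimate}

\begin{lemma}[Box probability]\label{lem:box}
For every integer $M\ge2$, we have $(1-2p)(1-p)^{M-1}\ge1-a$.
\end{lemma}

\begin{proof}
For $k=0,1,2,3$, the integral $\int_t^\infty z^k\varphi(z)\,dz$ equals $p$,
$\varphi(t)$, $t\varphi(t)+p$ and $(t^2+2)\varphi(t)$, respectively. Therefore
\begin{equation}\label{eq:integral}
0\le\int_t^\infty(z-t)(z-2t)^2\varphi(z)\,dz
=(4t^2+2)\,\varphi(t)-t\,(4t^2+5)\,p,
\end{equation}
which rearranges to
\[
(M+c)\,p\le a,\qquad\text{where }\ c=\frac{3M}{8\ln M+2}.
\]
For $M\ge5$ we have $c\ge1$, since $3M-8\ln M-2$ is positive at $5$ and increasing
from there on. Thus $(1-2p)(1-p)^{M-1}\ge1-(M+1)p\ge1-a$. For $M=2,3,4$ we
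substitute $p\le a/(M+c)$ directly:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$M$ & $a$ & $c$ & $p$ & $(1-2p)(1-p)^{M-1}$\\
\midrule
$2$ & $0.338\ldots$ & $0.79\ldots$ & $\le0.122$ & $\ge0.663$\\
$3$ & $0.269\ldots$ & $0.83\ldots$ & $\le0.071$ & $\ge0.740$\\
$4$ & $0.239\ldots$ & $0.91\ldots$ & $\le0.049$ & $\ge0.775$\\
\bottomrule
\end{tabular}
\end{center}
In each row the last entry exceeds $1-a$.
\end{proof}

\subsection{Separation Lower Bound by Coupling}\label{sec:coupling}

\begin{proof}[Proof of Theorem~\ref{thm:shuf}]
Suppose that $1/\sigma>t$. Take $R=\{x:\max_jx_j>t\}$, and use the same $Z$ in
both terms of~\eqref{eq:adv}. Adding $u/\sigma$ cannot lower the maximum, so the
right side of~\eqref{eq:adv} equals $\Pr[Z\notin R,\ Z+u/\sigma\in R]$. Condition
on any $u\ne0$ and pick $k$ with $u_k=1$. This event then contains the box
\[
0<Z_k\le t,\qquad Z_j\le t\quad\text{for all }j\ne k,
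\]
whose probability is $(\frac12-p)(1-p)^{M-1}$. With Lemma~\ref{lem:box} we get
\begin{equation}\label{eq:main}
\kappa\ \ge\ \Pr[u\ne0]\cdot\frac{(1-2p)(1-p)^{M-1}}{\sqrt8}
\ \ge\ \Pr[u\ne0]\cdot\kappa_M .
\end{equation}
Under shuffling, $\Pr[u\ne0]=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
We have just shown that the two errors of the test $R$ satisfy
$\alpha+\beta\le1-\sqrt2\,\kappa_M$. The definition of $(\varepsilon,\delta)$-DP,
applied to $R$ and to its complement, gives $1-\beta\le e^\varepsilon\alpha+\delta$
and $1-\alpha\le e^\varepsilon\beta+\delta$. Adding these yields
$2-2\delta\le(1+e^\varepsilon)(\alpha+\beta)\le(1+e^\varepsilon)(1-\sqrt2\,\kappa_M)$,
which rearranges to the claim.
\end{proof}

\paragraph{Interpretation.}
The coupling alone does all the work of the original proof. Indeed, the textbook
bound $p\le\varphi(t)/t=a/M$ gives
\[
(1-2p)(1-p)^{M-1}\ \ge\ (1-2a/M)(1-a)=(1-\varepsilon_M)(1-a),
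\]
so the first inequality in~\eqref{eq:main} implies~\eqref{eq:old}.
Lemma~\ref{lem:box} serves only to close the gap between \eqref{eq:old} and the
stated theorem. Its arithmetic reflects how little room there is at small $M$. At
$M=2$ the box has probability about $0.335$, and the theorem asks for about
$0.331$.

\subsection{Extension to Poisson Subsampling and Other Samplers}

The proof of~\eqref{eq:main} used only that $u\in\{0,1\}^M$ is independent of $Z$.
Hence \eqref{eq:main} holds for every sampler whenever $\sigma<1/\sqrt{2\ln M}$.

\begin{theorem}[Separation under Poisson subsampling; {\cite[Theorem~6.4]{EvD}}]
Let $M\ge2$ and $\sigma>0$, and suppose that the sensitivity is attained. Then $M$
rounds of DP-SGD with Poisson subsampling at rate $1/M$ satisfy
\[
\boxed{\ \kappa_{\mathrm{pois}}\ \ge\
\Bigl(1-\frac1e\Bigr)\frac1{\sqrt8}\left(1-\frac1{\sqrt{4\pi\ln M}}\right)
\quad\textbf{or}\quad
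\sigma\ \ge\ \frac1{\sqrt{2\ln M}}\ }
\]
\end{theorem}

\begin{proof}
Apply~\eqref{eq:main} with $\Pr[u\ne0]=1-(1-1/M)^M\ge1-1/e$.
\end{proof}

In the same way, \eqref{eq:main} covers random allocation, where $\Pr[u\ne0]=1$,
and shuffling that discards a remainder, where
$\Pr[u\ne0]=M\lfloor N/M\rfloor/N$.

\section{Conclusion}\label{sec:conclusion}

The lower bound of Ertan and van Dijk comes from one event, in which the record is
sampled, the noise in its round is positive, and no noise coordinate exceeds
$\sqrt{2\ln M}$. Bounding the probability of this event proves their shuffling and
Poisson theorems together, with the stated constants, for every $M\ge2$.

\end{document}
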